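\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}} \def\N{\mathbb{N}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\LL{\mathbb{L}} \def\TT{\mathbb{T}}
\def\Xc{\mathcal{X}} \def\Pc{\mathcal{P}} \def\Wc{\mathcal{W}} \def\Tc{\mathcal{T}}
\def\Qc{\mathcal{Q}} \def\Bc{\mathcal{B}} \def\Nc{\mathcal{N}}
\def\bx{\boldsymbol{x}} \def\ba{\boldsymbol{a}} \def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}} \def\bA{\boldsymbol{A}} \def\balpha{\boldsymbol{\alpha}}
\def\bh{\mathbf{h}} \def\mm{\mathbf{m}}
\def\d{\mathrm{d}} \def\eps{\varepsilon}
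\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{Finite-state non-exchangeable mean field MDPs with rough common noise: from Lipschitz regularity to the sharp rate $N^{-\frac{1+H}{1+2H}}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted non-exchangeable mean field Markov decision processes with finite state and action spaces, and ask how the correlation of the common noise across labels affects the mean field limit. The common noise is a stationary Gaussian field on the label interval, of roughness index $H\in(0,1)$. It acts smoothly and non-degenerately on the transition probabilities, as in a logit model. The coefficients are only Lipschitz in the label and in the distribution of the population.

For every discount factor, we prove that the mean field value function is Lipschitz and that the $N$-agent values converge to it at the rate $N^{-(1+H)/(1+2H)}$, uniformly in the initial configuration. This is faster than the convergence of the empirical measure, and equals $N^{-3/4}$ for an Ornstein--Uhlenbeck field. For each transition kernel of the class, the rate is attained by some Lipschitz reward. A deterministic rounding of an optimal mean field policy is optimal for $N$ agents up to the same order. If the field is replaced by a shock that does not depend on the label, the class contains models whose convergence exponent is arbitrarily small.
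\end{abstract}

\section{Introduction}

Mean field control replaces a large population of cooperating agents by a continuum. The usefulness of this approximation depends on how fast the optimal gain of $N$ agents approaches its limit. In discrete time, the limit is a Markov decision process (MDP) on a space of probability measures \cite{MP22,CLT23,Bau23}. Mekkaoui and Pham \cite{MeP26} extended this theory to heterogeneous agents who carry a label $u\in I=[0,1]$, as in \cite{LS23}, and are exposed to a common noise. They call the limit a conditional non-exchangeable mean field MDP (CNEMF-MDP).

Following the method of Motte and Pham \cite{MP23}, they bound the gap between the two values by $CM_N^\gamma$. Here $M_N$ is the Wasserstein rate of the empirical measure, and $\gamma\le1$ is a H\"older exponent of the value function, which tends to $0$ when the interaction is strong and the discount factor tends to $1$. For finite state and action spaces the bound is of order $N^{-\gamma/2}$. On a finite horizon, Lauri\`ere and Talbi \cite{LT26} also obtain empirical measure rates.

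The law of the common noise plays no part in these bounds. In a labelled population, however, the common noise can be a random \emph{function of the label}, so that neighbours receive similar but different shocks. We ask how the rate of convergence depends on the roughness of this function.

Rates faster than $N^{-1/2}$ are known in some other situations. In continuous time, the rate is $1/N$ when the value function is smooth \cite{GPW22}, and locally in the region of strong regularity \cite{CJMS}. For Lipschitz costs on the circle, Munoz \cite{Mun26} finds the optimal exponent $4/7$, because the particles can steer against their own noise. In higher dimension he obtains the empirical measure rate, with or without an additive common noise. Bouchard and Tan \cite{BT25} use a non-degenerate common noise to get a smooth value function and a weak rate, for smooth data and controls adapted to the common noise.

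Two finite-dimensional observations are closest to our mechanism. In the scalar benchmark of \cite[Section 4.2]{LT26}, the particle problem is the limiting one with the noise amplitude $\sigma_0$ replaced by $(\sigma_0^2+\sigma^2/N)^{1/2}$, so that $\sigma_0>0$ accelerates the convergence. Without control, Mijoule, Peccati and Swan \cite{MPS16} show that the mean of $N$ exchangeable Bernoulli variables converges in law at the rate $1/N$ for a wide class of smooth mixing densities. With labels, the lifted state is infinite-dimensional and the sampling noise is rougher than the common noise. An intermediate exponent results.

\paragraph{Our work and contributions.}
The state space $\Xc$ and the action space $A$ are finite. Agent $i$ has label $i/N$. Given the past and the common noise, the agents move independently according to
\begin{equation}\label{eq:dynN}
X^i_{t+1}\sim P\Big(\frac iN,\,X^i_t,\,\alpha^i_t,\,\frac1N\sum_{j=1}^N\delta_{(\frac jN,X^j_t,\alpha^j_t)},\,B_{t+1}\big(\tfrac iN\big)\Big),\qquad t\in\N .
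\end{equation}
The $B_t$ are independent copies of a stationary Gaussian field of index $H\in(0,1)$, for instance with covariance $\sigma^2e^{-|u-v|^{2H}}$. The kernel $P$ is smooth and non-degenerate in its last argument. The kernel and the reward are Lipschitz in the label and in the measure, with arbitrary constants. Let $V_N$ and $V$ be the values of the $N$-agent problem and of the CNEMF-MDP, and set
\[
\theta:=\frac{1+H}{1+2H}\in\Big(\frac23,1\Big).
\]
Under these conditions, stated precisely in Section \ref{sec:setting}, we obtain the following results.
\begin{itemize}
\item $V$ is Lipschitz for every discount factor $\beta\in(0,1)$ (Theorem \ref{thm:lip}). Thus the exponent $\gamma$ disappears.
\item The gap between $V_N$ and $V$ is $O(N^{-\theta})$, uniformly in the initial configuration (Theorem \ref{thm:rate}). For every admissible kernel, some Lipschitz reward attains this rate (Theorem \ref{thm:sharp}). If the noise does not depend on the label, no positive exponent is valid for the whole class (Proposition \ref{prop:flat}).
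\item One pass of deterministic rounding along the labels turns an optimal mean field feedback into an $O(N^{-\theta})$-optimal policy for $N$ agents (Theorem \ref{thm:policy}). No regularity of the feedback is needed.
\end{itemize}
We know of no earlier rate faster than $N^{-1/2}$ that holds for all Lipschitz rewards and all initial configurations in a class of mean field MDPs with idiosyncratic noise.

Here is a heuristic for the exponent. In a window of labels of length $\ell$, the common noise moves the proportions of the states by about $\ell^H$ relative to the neighbouring windows. Sampling moves them by about $(N\ell)^{-1/2}$. Sampling is therefore hidden by the common noise above the scale $\ell_*=N^{-1/(1+2H)}$. At that scale it costs $\ell_*\cdot\ell_*^H=N^{-\theta}$ in Wasserstein distance.

We compare Bellman operators, as in \cite{MP23,MeP26}. We cannot do so by bounding the distance from the empirical measure to its conditional mean, which has order $N^{-1/2}$. We compare their \emph{laws} instead, by integrating by parts in the common noise at each dyadic scale.

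Several ideas come from other subjects. The regularity estimate has the form of the Lasota--Yorke inequality \cite{LY73} and of the asymptotic strong Feller bound of Hairer and Mattingly \cite{HM06}. As in \cite{HM06}, a shift of the noise absorbs the coarse part of a perturbation. Our decomposition resembles the Haar systems adapted to an accretive function \cite{CJS89}, and its terms are grouped as in a paraproduct \cite{Bon81}. A similar balance of scales governs density estimation in Wasserstein distance \cite{NWB22}.

\paragraph{Outline of the paper.}
Section \ref{sec:setting} describes the model and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proofs}. Appendix \ref{sec:app} contains two Gaussian estimates.

\paragraph{Notations.}
\begin{itemize}
\item $\lambda$ is the Lebesgue measure on $I$. For $N\ge2$, we set $\lambda_N=\frac1N\sum_{i=1}^N\delta_{i/N}$ and $I_i=(\frac{i-1}N,\frac iN]$. We also set $\ell_j=2^{-j}$.
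\item Finite sets carry the discrete metric and products carry the sum metric. $\Wc$ is the $1$-Wasserstein distance. $\Pc_\lambda(I\times\Xc)$ and $\Pc_\lambda(I\times\Xc\times A)$ are the compact sets of probability measures with first marginal $\lambda$.
\item For $\bx\in\Xc^N$, we set
\[
\mu_N[\bx]=\frac1N\sum_i\delta_{(i/N,x^i)},\qquad \mu_N^\lambda[\bx]=\sum_i\mathbf 1_{I_i}(u)\,\d u\,\delta_{x^i}(\d x).
\]
For $\ba\in A^N$, the measures $\nu_N[\bx,\ba]$ and $\nu^\lambda_N[\bx,\ba]$ are defined likewise, with $(x^i,a^i)$ in place of $x^i$.
\item We view $\Pc(\Xc)$ as a subset of the Euclidean space $\R^\Xc$. Its tangent space $T=\{w:\sum_yw(y)=0\}$ has an orthonormal basis $(e_k)_{k\le d}$, where $d=|\Xc|-1\ge1$. For $w\in\R^\Xc$, the signed measure $\delta_u\otimes w$ has mass $w(y)$ at $(u,y)$.
\item The constants $c,C>0$ depend only on the data in Section \ref{sec:setting}. The constant $C_\eps$ may also depend on $\eps$.
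\end{itemize}

\section{Problem formulation and assumptions}\label{sec:setting}

\subsection{Assumptions on the noise and on the coefficients}

The common noise $(B_t)_{t\ge1}$ consists of independent copies of $B=\sum_kB^ke_k$. The $B^k$ are independent centered stationary Gaussian processes on $\R$, with the same covariance $R(u-v)$.

\begin{Assumption}\label{ass:noise}
For some $H\in(0,1)$:
\begin{itemize}
\item[(i)] $R(s)=\int_\R e^{is\omega}\widehat R(\omega)\,\d\omega$, where $\widehat R$ is integrable and $\widehat R(\omega)\ge c(1+|\omega|)^{-1-2H}$;
\item[(ii)] $R$ is $C^3$ on $\R\setminus\{0\}$, and $|R^{(n)}(s)|\le C|s|^{2H-n}$ for $n=1,2,3$ and $0<|s|\le2$.
\end{itemize}
\end{Assumption}

By (ii), $\E|B(u)-B(v)|^2\le C|u-v|^{2H}$. We take a continuous version of $B$ and regard it as a random element of $E^0:=C([-1,2];T)$. By Fernique's theorem, $\|B\|_\infty$ has all exponential moments.

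The coefficients are a discount factor $\beta\in(0,1)$ and two maps
\[
P:I\times\Xc\times A\times\Pc(I\times\Xc\times A)\times T\to\Pc(\Xc),\qquad f:I\times\Xc\times A\times\Pc(I\times\Xc\times A)\to\R .
\]

\begin{Assumption}\label{ass:coef}
There is $L\ge1$ such that:
\begin{itemize}
\item[(i)] $P(u,x,a,\nu,z)$ and its derivatives in $z$ up to order four are bounded by $L$ and $L$-Lipschitz in $(u,\nu,z)$;
\item[(ii)] $\langle w,\partial_zP(u,x,a,\nu,z)w\rangle\ge L^{-1}e^{-L|z|}|w|^2$ for all $w\in T$ and all arguments;
\item[(iii)] $f(u,x,a,\nu)$ is bounded by $L$ and $L$-Lipschitz in $(u,\nu)$.
\end{itemize}
\end{Assumption}

Fix $y\in\Xc$ and let $w=\mathbf 1_{\{y\}}-|\Xc|^{-1}\in T$. Integrating (ii) from $z-w$ to $z$ gives, for $b\in E^0$,
\begin{equation}\label{eq:pos}
P(u,x,a,\nu,b(u))(y)\ \ge\ \underline p(b):=(2L)^{-1}e^{-L(1+\|b\|_\infty)} .
\end{equation}

\begin{Remark}
(1) Assumption \ref{ass:noise} holds for $R(s)=\sigma^2e^{-|s|^{2H}}$ with any $\sigma>0$, since $\widehat R/\sigma^2$ is then a symmetric $2H$-stable density. The case $H=1/2$ is the Ornstein--Uhlenbeck field.

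(2) Let $P_0(u,x,a,\nu)$ be any Lipschitz kernel with positive entries. Its logit perturbation
\[
P(u,x,a,\nu,z)(y)\ \propto\ P_0(u,x,a,\nu)(y)\,e^{z(y)}
\]
satisfies Assumption \ref{ass:coef}(i)--(ii). Indeed, $\langle w,\partial_zP\,w\rangle$ is the variance of $w$ under $P$, which is at least $|w|^2\min_yP(y)$ for $w\in T$.

(3) The dynamics \eqref{eq:dynN} has the form studied in \cite{MeP26}. Take a uniform idiosyncratic noise $e$, and let $F(u,x,a,\nu,e,b)$ be the $e$-quantile of $P(u,x,a,\nu,b(u))$. The Lipschitz condition in $u$ imposed in \cite{MeP26} holds when $b$ is constant. It fails for our rough fields, and we use no result that relies on it.
\end{Remark}

\subsection{The $N$-agent formulation}

Set $\hat f(\nu)=\int f(u,x,a,\nu)\,\nu(\d u,\d x,\d a)$, which is Lipschitz in $\nu$. A control $\balpha$ is an $A^N$-valued process that may depend on the whole past and on an independent randomization. With $\bX$ given by \eqref{eq:dynN} and $\bX_0=\bx$, let
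\[
V_N^{\balpha}(\bx)=\E\Big[\sum_{t\in\N}\beta^t\hat f(\nu_N[\bX_t,\balpha_t])\Big],\qquad V_N=\sup_{\balpha}V_N^{\balpha}.
\]
We write $\bY$ for the configuration reached in one step from $\bx$ under the actions $\ba$, and $B$ for the common noise of that step. For $\phi:\Xc^N\to\R$, put $\TT_N^{\ba}\phi(\bx)=\hat f(\nu_N[\bx,\ba])+\beta\E\phi(\bY)$. Telescoping gives
\begin{equation}\label{eq:tel}
V_N^{\balpha}(\bx)-\phi(\bx)=\E\Big[\sum_{t\in\N}\beta^t\big(\TT_N^{\balpha_t}\phi-\phi\big)(\bX_t)\Big].
\end{equation}

\subsection{The lifted MDP on $\Pc_\lambda(I\times\Xc)$}

We take the CNEMF-MDP in the lifted form of \cite[Section 4.1]{MeP26}. The actions available at $\mu\in\Pc_\lambda(I\times\Xc)$ form the set $\bA(\mu)$ of all $\nu\in\Pc(I\times\Xc\times A)$ whose marginal $\mathrm{pr}_{12}\sharp\nu$ on $I\times\Xc$ is $\mu$. For any $\nu\in\Pc(I\times\Xc\times A)$ and $b\in E^0$, let
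\[
\hat F(\nu,b)=\int\delta_u\otimes P(u,x,a,\nu,b(u))\ \nu(\d u,\d x,\d a).
\]
The value $V(\mu)$ is the supremum of $\E\sum_t\beta^t\hat f(\nu_t)$ over the processes $(\nu_t)$ adapted to the common noise such that $\nu_t\in\bA(\mu_t)$, where $\mu_0=\mu$ and $\mu_{t+1}=\hat F(\nu_t,B_{t+1})$. The transition operator and the Bellman operator are
\[
\Qc W(\nu)=\E\,W(\hat F(\nu,B)),\qquad \Tc W(\mu)=\sup_{\nu\in\bA(\mu)}\big\{\hat f(\nu)+\beta\Qc W(\nu)\big\}.
\]

\section{Main results}\label{sec:main}

\subsection{Regularity of the Bellman fixed point}

\begin{Theorem}[Lipschitz regularity]\label{thm:lip}
Under Assumptions \ref{ass:noise} and \ref{ass:coef}, for every $\beta\in(0,1)$, the value function $V$ is Lipschitz on $(\Pc_\lambda(I\times\Xc),\Wc)$. It solves $V=\Tc V$, and there is an optimal Borel feedback.
\end{Theorem}

\subsection{Propagation of chaos for value functions}

\begin{Theorem}[Rate of convergence]\label{thm:rate}
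Under Assumptions \ref{ass:noise} and \ref{ass:coef}, for every $\beta\in(0,1)$ there is $C$ such that
\[
\big|V_N(\bx)-V(\mu_N^\lambda[\bx])\big|\le C\,N^{-\frac{1+H}{1+2H}}\qquad\text{for all }N\ge2,\ \bx\in\Xc^N .
\]
\end{Theorem}

The exponent cannot be improved for any kernel of the class.

\begin{Theorem}[Sharpness]\label{thm:sharp}
Let the noise satisfy Assumption \ref{ass:noise}, let $P$ satisfy Assumption \ref{ass:coef}(i)--(ii), and let $\beta\in(0,1)$ and $x_0\in\Xc$. There are a bounded Lipschitz reward $f$, independent of $N$, and $c>0$ such that, for $\bx=(x_0,\dots,x_0)$ and all large $N$,
\[
V_N(\bx)-V(\mu_N^\lambda[\bx])\ge c\,N^{-\frac{1+H}{1+2H}} .
\]
\end{Theorem}

The variation of the noise across labels is essential.

\begin{Proposition}[Noise that does not depend on the label]\label{prop:flat}
Let $\beta\in(0,1)$ and $\delta>0$. There are coefficients satisfying Assumption \ref{ass:coef}, with $\Xc=\{-1,1\}$ and one action, that have the following property. If $B_t(u)=Z_te_1$ for all $u$, with $Z_t$ independent standard Gaussian variables, then for some $c>0$, for $\bx=(1,\dots,1)$ and all large $N$,
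\[
V_N(\bx)-V(\mu_N^\lambda[\bx])\ge cN^{-\delta}.
\]
\end{Proposition}

\begin{Remark}
(1) By Theorem \ref{thm:rate}, the same coefficients give an error $O(N^{-3/4})$ when driven by an Ornstein--Uhlenbeck field of any intensity $\sigma>0$. The constant depends on $\sigma$, and we do not track this dependence.

(2) Suppose that the $N$ agents use coefficients $P_N,f_N$ at uniform distances $\epsilon_N^F,\epsilon_N^f$ from $P,f$. Then the bound of Theorem \ref{thm:rate} becomes $C(N^{-\theta}+\epsilon_N^f+\epsilon_N^F)$. To see this, couple the two transitions agent by agent and use Theorem \ref{thm:lip}. This adds at most $\epsilon_N^f+C\epsilon_N^F$ to the right side of \eqref{eq:onestep} below.
\end{Remark}

\subsection{Approximate optimal policies}

An \emph{$\epsilon$-optimal feedback} is a map $\mu\mapsto\pi(\mu)\in\bA(\mu)$ with $\hat f(\pi(\mu))+\beta\Qc V(\pi(\mu))\ge V(\mu)-\epsilon$. Given $\bx\in\Xc^N$, it defines probability vectors on $A$ by
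\[
w_i(a)=N\,\pi(\mu_N^\lambda[\bx])\big(I_i\times\{x^i\}\times\{a\}\big).
\]
We round them by a greedy rule, familiar from the chairman assignment problem \cite{Tij80}. Start with counters $D(x,a)=0$. For $i=1,\dots,N$ in turn:
\begin{enumerate}
\item add $w_i(\cdot)$ to $D(x^i,\cdot)$;
\item let $a^i$ be a maximizer of $D(x^i,\cdot)$;
\item subtract $1$ from $D(x^i,a^i)$.
\end{enumerate}
Set $\pi_N(\bx)=(a^1,\dots,a^N)$.

\begin{Theorem}\label{thm:policy}
Under Assumptions \ref{ass:noise} and \ref{ass:coef}, let $\pi$ be an $\epsilon$-optimal feedback, with $\epsilon\ge0$. The control $\balpha_t=\pi_N(\bX_t)$ satisfies
\[
V_N^{\balpha}(\bx)\ge V_N(\bx)-\frac\epsilon{1-\beta}-C\,N^{-\frac{1+H}{1+2H}}\qquad\text{for all }N\ge2,\ \bx\in\Xc^N .
\]
\end{Theorem}

\begin{Remark}
Independent randomization, as proposed in \cite{MP23,MeP26}, does not reach this accuracy. Take $A=\{0,1\}$ and $f(\nu)=-\int_0^1|\nu([0,u]\times\Xc\times\{1\})-u/2|\,\d u$. Every optimal feedback has $w_i=(\frac12,\frac12)$. Independent draws then give a gain of at most $-cN^{-1/2}$, whereas alternating the two actions gives at least $-C/N$.
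\end{Remark}

\section{Proof of main results}\label{sec:proofs}

\subsection{Some preliminary results}

\paragraph{An equivalent distance.}
For a finite signed measure $\xi$ on $I\times\Xc$, set
\[
S_\xi(u,y)=\xi([0,u\wedge1]\times\{y\}),\qquad \|\xi\|=\sum_{y}\int_0^2|S_\xi(u,y)|\,\d u .
\]
This embeds the measures in the Banach space $\LL=L^1([0,2]\times\Xc)$. We have $\|\delta_u\otimes w\|=(2-u)|w|_1$ and $\|(\delta_u-\delta_v)\otimes w\|=|u-v|\,|w|_1$. Integration by parts shows that
\begin{equation}\label{eq:dual}
\|\xi\|=\sup\Big\{\int\psi\,\d\xi:\ \Lip\psi(\cdot,y)\le1\text{ and }|\psi(1,y)|\le1\text{ for all }y\Big\}.
\end{equation}
Consider the metric $\|\delta_{(u,y)}-\delta_{(u',y')}\|$ on $I\times\Xc$. It equals $|u-u'|$ if $y=y'$, and $4-u-u'$ otherwise. Up to additive constants, its $1$-Lipschitz functions are exactly the functions in \eqref{eq:dual}. Hence, on probability measures, $\|\mu-\mu'\|$ is the Wasserstein distance for this metric, and $\Wc(\mu,\mu')\le\|\mu-\mu'\|\le4\Wc(\mu,\mu')$.

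We use the same norm with $\Xc\times A$ in place of $\Xc$. From now on, Lipschitz constants of functions of measures refer to $\|\cdot\|$. Note that $\|\mu_N[\bx]-\mu_N^\lambda[\bx]\|\le1/N$, and likewise for $\nu_N$.

\paragraph{Test functions.}
Let $W$ be Lipschitz on a subset of $\Pc(I\times\Xc)$, and write $\Lambda=\Lip W$. By McShane's formula and truncation, $W$ extends to $\LL$ with the same $\Lambda$ and $\|W\|_\infty$. Let $\Pi_n$ be the contraction of $\LL$ that averages over dyadic intervals of length $\ell_n$. Mollify $W$ at scale $1/n$ on the finite-dimensional range of $\Pi_n$, and compose with $\Pi_n$. The resulting functions converge pointwise to $W$, and neither $\Lambda$ nor $\|W\|_\infty$ increases.

The estimates in Propositions \ref{prop:LY} and \ref{prop:weak} involve only these two quantities. In their proofs, and in all the lemmas, \emph{we may therefore assume that $W$ is a smooth function of finitely many coordinates of $\LL$, with bounded derivatives of all orders}.

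\paragraph{Gaussian calculus.}
For a map $Z$ from $E^0$ to a Banach space, we write $Z=O_*(\rho)$ if $Z$ is $C^2$ and the norms of $Z(b)$, $DZ(b)$ and $D^2Z(b)$ are at most $C\rho\,e^{C\|b\|_\infty}$. These bounds multiply under products. We write $\partial_h$ for the derivative in $b$ in the direction $h$.

Let $Y$ belong to the Gaussian space of $(B(u))_{u\in\R}$, and put $h(v)=\E[YB(v)]$. Let $(Y',h')$ be a second such pair. Differentiating the Cameron--Martin formula \cite{Bog98} gives
\begin{equation}\label{eq:ibp}
\E[\partial_h\Phi(B)]=\E[\Phi(B)Y],\qquad \E[\partial_h\partial_{h'}\Phi(B)]=\E\big[\Phi(B)(YY'-\E[YY'])\big].
\end{equation}
Here $\Phi$ is $C^1$, respectively $C^2$, and grows at most exponentially together with these derivatives.

For $h\in C_c^2(\R;T)$, let $|h|_*^2=\int(1+|\omega|)^{1+2H}|\widehat h(\omega)|^2\d\omega$. Then $\|h\|_\infty\le C|h|_*$. By the spectral representation of $B$, the function $h$ corresponds to a variable $Y=Y_h$ whose variance is a constant times $\int|\widehat h|^2/\widehat R$. So $\E Y_h^2\le C|h|_*^2$ by Assumption \ref{ass:noise}(i). Finally, if $h$ is supported in an interval of length $4\ell$ with $\ell\le1$, interpolation between the Sobolev norms of orders $0$ and $2$ gives
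\begin{equation}\label{eq:bump}
|h|_*\le C\ell^{-H}\big(\|h\|_\infty+\ell^2\|h''\|_\infty\big).
\end{equation}

A \emph{shift of size $\rho$} is a finite sum $\bh(b)=\sum_iZ_i(b)h_i$, where $h_i\in C^2_c(\R;T)$, the $Z_i=O_*(\rho_i)$ are real valued, and $\sum_i\rho_i|h_i|_*\le C\rho$.

\paragraph{Moving the population by shifting the noise.}
We work with maps $\mm(b)=(1-t)\hat F(\nu,b)+t\hat F(\nu',b)$, where $t\in[0,1]$. Such a map has the form
\[
\mm(b)=\int_I\delta_v\otimes p(v,b(v))\,\varpi(\d v).
\]
Here $\varpi$ is the label marginal of $(1-t)\nu+t\nu'$. Each $p(v,\cdot)$ is a convex combination of the functions $P(v,x,a,\nu,\cdot)$ and $P(v,x,a,\nu',\cdot)$. So $p$ inherits the regularity in $z$ and the non-degeneracy of Assumption \ref{ass:coef}, but it is only measurable in $v$. For $h\in L^1(\varpi;T)$, put
\[
Jh=J(b)h=\int_I\delta_v\otimes\partial_zp(v,b(v))h(v)\,\varpi(\d v).
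\]
Then $\partial_h\mm=Jh$ for continuous $h$.

Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Given a centre $u\in I$, let $\chi_j(v)=\chi((v-u)/\ell_j)$ and $\varpi(\chi_j)=\int\chi_j\,\d\varpi$.

\begin{Lemma}\label{lem:dec}
Let $u\in I$ and $j\ge0$, and suppose that $\varpi([u-\ell_j,u+\ell_j])\ge\kappa\ell_j$ with $0<\kappa\le1$. Let
\[
\xi(b)=\int\delta_v\otimes\zeta(v,b)\,\eta(\d v),
\]
where $\eta$ is a positive measure of mass at most $\rho$ on $I\cap[u-2\ell_j,u+2\ell_j]$, and $\zeta(v,\cdot)$ is $T$-valued and $O_*(1)$ uniformly in $v$. Then $\xi=J\bh+r$, where:
\begin{itemize}
\item[(i)] $\bh=\sum_kZ_k\chi_je_k$ with $Z_k=O_*(\rho/\varpi(\chi_j))$, so that $\bh$ is a shift of size $\kappa^{-1}\rho\,\ell_j^{-1-H}$;
\item[(ii)] $r=O_*(\rho\,\ell_j)$ in $\LL$, and $r(b)$ is a $T$-valued measure on $I$ of total variation at most $C\rho\,e^{C\|b\|_\infty}$.
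\end{itemize}
\end{Lemma}

\begin{proof}
The endomorphism
\[
M(b)=\frac1{\varpi(\chi_j)}\int\chi_j(v)\,\partial_zp(v,b(v))\,\varpi(\d v)
\]
of $T$ is $O_*(1)$ and satisfies $\langle w,Mw\rangle\ge L^{-1}e^{-L\|b\|_\infty}|w|^2$. Hence $M^{-1}=O_*(1)$. Let $\bar\zeta=\int\zeta\,\d\eta=O_*(\rho)$ and $\bh=\varpi(\chi_j)^{-1}\chi_jM^{-1}\bar\zeta$. Then (i) follows from \eqref{eq:bump}.

The $T$-valued measures $\xi$ and $J\bh$ have the same total mass $\bar\zeta$. Therefore
\[
r:=\xi-J\bh=\int(\delta_v-\delta_u)\otimes\zeta\,\d\eta-\int(\delta_v-\delta_u)\otimes\partial_zp\,M^{-1}\bar\zeta\ \frac{\chi_j\,\d\varpi}{\varpi(\chi_j)} .
\]
Both integrals are over $|v-u|\le2\ell_j$, which gives (ii).
\end{proof}

Inside expectations, all functions of $b$ are evaluated at $B$. For maps $\xi,\xi':E^0\to\LL$, define the symmetric bilinear form
\[
\Bc(\xi,\xi')=\E\,D^2W(\mm)[\xi,\xi'].
\]

\begin{Lemma}\label{lem:ibp}
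Let $\bh,\bh'$ be shifts of sizes $\rho,\rho'$, and let $\eps>0$.
\begin{itemize}
\item[(i)] If $r=O_*(\rho')$ in $\LL$, then $|\Bc(J\bh,r)|\le C\Lambda\rho\rho'$.
\item[(ii)] If $\varpi=\lambda$, $u\in I$ and $\zeta=O_*(1)$ is $T$-valued, then $|\E\,DW(\mm)[\delta_u\otimes\zeta]|\le\eps\Lambda+C_\eps\|W\|_\infty$.
\item[(iii)] If $\varpi=\lambda$, then $|\Bc(J\bh,J\bh')|\le(\eps\Lambda+C_\eps\|W\|_\infty)\rho\rho'$.
\end{itemize}
\end{Lemma}

\begin{proof}
By linearity we may take $\bh=Zh$ and $\bh'=Z'h'$. Put $\Phi=W\circ\mm$.

(i) Apply \eqref{eq:ibp} to $DW(\mm)[Zr]$. This gives
\[
\Bc(J\bh,r)=\E\big[DW(\mm)[Zr]\,Y_h-DW(\mm)[\partial_h(Zr)]\big].
\]
We conclude with $\|DW\|\le\Lambda$ and the Cauchy--Schwarz inequality.

(ii) By \eqref{eq:ibp}, $\E\,DW(\mm)[J\bh]=\E[Z\partial_h\Phi]=\E[\Phi\,(ZY_h-\partial_hZ)]$, which is bounded by $C\rho\|W\|_\infty$. Decompose $\delta_u\otimes\zeta$ by Lemma \ref{lem:dec}. We get the bound $C\ell_j\Lambda+C\ell_j^{-1-H}\|W\|_\infty$, and take $j$ large.

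(iii) With $\tilde Z=ZZ'$, the chain rule gives
\[
\Bc(J\bh,J\bh')=\E[\tilde Z\,\partial_h\partial_{h'}\Phi]-\int_I\E\,DW(\mm)\big[\delta_v\otimes\tilde Z\,\partial_z^2p(v,B(v))[h(v),h'(v)]\big]\,\d v .
\]
The integral is bounded by (ii). For the first term, write
\[
\tilde Z\partial_h\partial_{h'}\Phi=\partial_h\partial_{h'}(\tilde Z\Phi)-\partial_h(\Phi\,\partial_{h'}\tilde Z)-\partial_{h'}(\Phi\,\partial_h\tilde Z)+\Phi\,\partial_h\partial_{h'}\tilde Z .
\]
By \eqref{eq:ibp}, its expectation is bounded by $C\|W\|_\infty\rho\rho'$.
\end{proof}

We shall use the following identity twice. Suppose that $\xi=J\bh_j+r_j$ and $\xi'=J\bh_j'+r_j'$ for $j_0\le j\le j_1$. Then $r_j-r_{j+1}=J(\bh_{j+1}-\bh_j)$, and similarly for $r'_j$. So any bilinear form $\Bc$ satisfies
\begin{equation}\label{eq:para}
\begin{split}
\Bc(\xi,\xi')={}&\Bc(J\bh_{j_0},\xi')+\Bc(r_{j_0},J\bh'_{j_0})+\Bc(r_{j_1},r'_{j_1})\\
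&+\sum_{j=j_0}^{j_1-1}\Big[\Bc\big(J(\bh_{j+1}-\bh_j),r_j'\big)+\Bc\big(r_{j+1},J(\bh'_{j+1}-\bh'_j)\big)\Big].
\end{split}
\end{equation}

\subsection{Proof of Theorem \ref{thm:lip}}

Fix $(x,a,\nu)$ and write $P(u,z)=P(u,x,a,\nu,z)$. The marginal value of an agent with label $u$ is
\begin{equation}\label{eq:psi}
\psi(u)=\E\,DW(\mm)\big[\delta_u\otimes P(u,B(u))\big].
\end{equation}
The next lemma shows that $\psi$ is regular, although the paths of $B$ are not.

\begin{Lemma}\label{lem:psi}
We have $|\psi(1)|\le\Lambda$, and the following bounds hold.
\begin{itemize}
\item[(i)] If $\varpi=\lambda$, then $\Lip\psi\le(1+\eps)\Lambda+C_\eps\|W\|_\infty$ for every $\eps>0$.
\item[(ii)] If $\varpi\ge\kappa\lambda$ with $\kappa>0$, then $|\psi(u')-\psi(u)|\le C\Lambda\kappa^{-1}\int_u^{u'}\vartheta\,\d\lambda$ for $u<u'$. Here $\vartheta\ge1$ depends only on $\varpi$ and $H$, and $\int_I\vartheta\,\d\lambda\le C$.
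\end{itemize}
\end{Lemma}

\begin{proof}
The first claim holds because $\|\delta_1\otimes P\|=1$. Write $\psi(u)=\Psi(u,u,u)$, where
\[
\Psi(u_1,u_2,u_3)=\E\,DW(\mm)\big[\delta_{u_1}\otimes P(u_2,B(u_3))\big].
\]
This function is $\Lambda$-Lipschitz in $u_1$ and $C\Lambda$-Lipschitz in $u_2$. The difference $P(u_2,b(u_3))-P(u_2',b(u_3))$ is $T$-valued and $O_*(|u_2-u_2'|)$. So, if $\varpi=\lambda$, Lemma \ref{lem:ibp}(ii) improves the second constant to $\eps\Lambda+C_\eps\|W\|_\infty$. It remains to study the third variable, with $u_1,u_2$ fixed.

\smallskip\noindent\emph{Step 1: the derivative in $u_3$.}
Put $R'_u(v)=R'(u-v)$. Since $R'$ is locally integrable, $R'_u\in L^1(\varpi)$ for almost every $u$. We claim that $\Psi(u_1,u_2,\cdot)$ is absolutely continuous, with derivative at $u$ equal to
\begin{equation}\label{eq:deriv}
\sum_k\Bc\Big(\delta_{u_1}\otimes\partial_zP(u_2,b(u))e_k,\ J(R'_ue_k)\Big).
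\end{equation}
Let $\varphi$ be a mollifier with small support. In the argument of $P$ only, replace $B(u)$ by $\tilde B(u)$, where $\tilde B=B*\varphi$. The derivative in $u$ is then
\[
\sum_k\E\Big[DW(\mm)\big[\delta_{u_1}\otimes\partial_zP(u_2,\tilde B(u))e_k\big]\ \partial_u\tilde B^k(u)\Big].
\]
Apply \eqref{eq:ibp} with $Y=\partial_u\tilde B^k(u)$, for which $h=(R'*\varphi)(u-\cdot)e_k$. The derivative of $\tilde B(u)$ in this direction is $\E[Y\tilde B(u)]$, which vanishes by stationarity. So only $\mm$ is differentiated. We obtain \eqref{eq:deriv} with $(b*\varphi)(u)$ and $R'*\varphi$ in place of $b(u)$ and $R'$.

Now integrate in $u$ and let $\varphi$ tend to $\delta_0$. We can pass to the limit because $D^2W$ is bounded, $\|Jh\|\le C\|h\|_{L^1(\varpi)}$, and
\[
\int_I\|(R'*\varphi-R')(u-\cdot)\|_{L^1(\varpi)}\,\d u\le\|R'*\varphi-R'\|_{L^1(-1,1)}\longrightarrow0 .
\]

\smallskip\noindent\emph{Step 2: decomposition by scales.}
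Assume $\varpi\ge\kappa\lambda$, so that Lemma \ref{lem:dec} applies at all centres and scales. Define
\[
\rho_j(u)=\ell_j^{2H}+\int_{|v-u|\le2\ell_j}|v-u|^{2H-1}\,\varpi(\d v),\qquad \vartheta(u)=\sum_{j\ge0}\rho_j(u)\,\ell_j^{-H}.
\]
The sequence $\rho_j(u)$ is nonincreasing. By Fubini's theorem $\int_I\rho_j\,\d\lambda\le C\ell_j^{2H}$, so $\int_I\vartheta\,\d\lambda\le C$. Fix $u$ with $\vartheta(u)<\infty$ and $\varpi(\{u\})=0$. Let $\xi,\xi'$ be the two arguments of one term of \eqref{eq:deriv}.

Lemma \ref{lem:dec} with centre $u_1$ gives $\xi=J\bh_j+r_j$, with $\bh_j$ of size $\kappa^{-1}\ell_j^{-1-H}$ and $r_j=O_*(\ell_j)$.

For $\xi'$ we use the centre $u$. Since $\chi_0=1$ on $I$,
\[
\xi'=J\Big(\sum_{i<j}(\chi_i-\chi_{i+1})R'_ue_k\Big)+J(\chi_jR'_ue_k).
\]
The function $(\chi_i-\chi_{i+1})R_u'e_k$ is supported in $\{\ell_i/2\le|v-u|\le2\ell_i\}$. By Assumption \ref{ass:noise}(ii) and \eqref{eq:bump}, its $|\cdot|_*$-norm is at most $C\ell_i^{H-1}$. As $H<1$, the sum over $i<j$ is a shift of size $\ell_j^{H-1}\le\rho_j(u)\ell_j^{-1-H}$. Lemma \ref{lem:dec} applies to $J(\chi_jR_u'e_k)$ with $\rho=\rho_j(u)$. Altogether $\xi'=J\bh_j'+r_j'$, with $\bh'_j$ of size $\kappa^{-1}\rho_j(u)\ell_j^{-1-H}$ and $r'_j=O_*(\rho_j(u)\ell_j)$.

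Insert these decompositions in \eqref{eq:para}, and write $\xi'=J\bh'_{j_0}+r'_{j_0}$ in the first term. Since $D^2W$ is bounded, $\Bc(r_{j_1},r'_{j_1})\to0$ as $j_1\to\infty$. Lemma \ref{lem:ibp}(i) then yields
\begin{equation}\label{eq:Bbound}
|\Bc(\xi,\xi')|\le|\Bc(J\bh_{j_0},J\bh'_{j_0})|+C\Lambda\kappa^{-1}\sum_{j\ge j_0}\rho_j(u)\,\ell_j^{-H}.
\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.}
For (ii), take $j_0=0$. We have $J\bh_0'=\xi'-r_0'=O_*(\rho_0(u))$, so Lemma \ref{lem:ibp}(i) also bounds the first term of \eqref{eq:Bbound}. Hence $|\Bc(\xi,\xi')|\le C\Lambda\kappa^{-1}\vartheta(u)$.

For (i), we have $\kappa=1$ and $\rho_j\le C\ell_j^{2H}$ everywhere. By \eqref{eq:Bbound} and Lemma \ref{lem:ibp}(iii), for every $\eps'>0$,
\[
|\Bc(\xi,\xi')|\le C\ell_{j_0}^{-2}\big(\eps'\Lambda+C_{\eps'}\|W\|_\infty\big)+C\Lambda\ell_{j_0}^H .
\]
Choose $j_0$ large, and then $\eps'$ small. This bounds \eqref{eq:deriv} by $\eps\Lambda+C_\eps\|W\|_\infty$. Adding the contributions of the three variables, and halving $\eps$, completes the proof.
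\end{proof}

\begin{Proposition}\label{prop:LY}
Let $W$ be Lipschitz on $\Pc(I\times\Xc)$, with constant $\Lambda$.
\begin{itemize}
\item[(i)] For all $\eps>0$ and $\nu,\nu'\in\Pc_\lambda(I\times\Xc\times A)$,
\[
|\Qc W(\nu')-\Qc W(\nu)|\le\big((1+\eps)\Lambda+C_\eps\|W\|_\infty\big)\,\|\nu'-\nu\| .
\]
\item[(ii)] For all $\bx$ and $\ba$, $\ |\Qc W(\nu_N[\bx,\ba])-\Qc W(\nu^\lambda_N[\bx,\ba])|\le C\Lambda N^{-1}\log N$.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $\mm_t=(1-t)\hat F(\nu,\cdot)+t\hat F(\nu',\cdot)$. Let $\psi_t(u,x,a)$ be the function \eqref{eq:psi} built from $\mm_t$ and $(x,a,\nu)$. Then
\begin{equation}\label{eq:dt}
\frac{\d}{\d t}\E\,W(\mm_t)=\int\psi_t\,\d(\nu'-\nu)+\int\E\,DW(\mm_t)[\delta_u\otimes\zeta_{u,x,a}]\ \nu'(\d u,\d x,\d a),
\end{equation}
where $\zeta_{u,x,a}(b)=P(u,x,a,\nu',b(u))-P(u,x,a,\nu,b(u))$ is $T$-valued and $O_*(\|\nu'-\nu\|)$.

(i) Here $\varpi=\lambda$. Bound the first term of \eqref{eq:dt} by \eqref{eq:dual} and Lemma \ref{lem:psi}(i), and the second by Lemma \ref{lem:ibp}(ii), each with $\eps/2$.

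(ii) Take $\nu=\nu_N^\lambda[\bx,\ba]$ and $\nu'=\nu_N[\bx,\ba]$, so that $\varpi\ge(1-t)\lambda$. The second term of \eqref{eq:dt} is bounded by $C\Lambda/N$. The first equals
\[
\sum_i\int_{I_i}\big(\psi_t(i/N,x^i,a^i)-\psi_t(u,x^i,a^i)\big)\,\d u .
\]
By Lemma \ref{lem:psi}(ii), it is bounded by $C\Lambda/(N(1-t))$. The left side of \eqref{eq:dt} is also bounded by $4\Lambda$. Use the first bound for $t\le1-1/N$ and the second afterwards.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Let $\mu,\mu'\in\Pc_\lambda(I\times\Xc)$ and $\nu\in\bA(\mu)$. By the gluing lemma, there are $(U,X,\alpha)\sim\nu$ and $(U',X')\sim\mu'$ with $\E\|\delta_{(U,X)}-\delta_{(U',X')}\|=\|\mu-\mu'\|$. The law $\nu'$ of $(U',X',\alpha)$ belongs to $\bA(\mu')$, and
\[
\|\nu-\nu'\|\le\E\|\delta_{(U,X,\alpha)}-\delta_{(U',X',\alpha)}\|=\|\mu-\mu'\| .
\]
So, for $W$ Lipschitz on $\Pc_\lambda(I\times\Xc)$, Proposition \ref{prop:LY}(i) gives
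\[
\Lip(\Tc W)\le\Lip\hat f+\beta(1+\eps)\Lip W+C_\eps\|W\|_\infty .
\]
Choose $\eps$ with $\beta(1+\eps)<1$. For $\Lambda_0$ large, $\Tc$ preserves the set
\[
\{W:\ \|W\|_\infty\le L/(1-\beta),\ \Lip W\le\Lambda_0\}.
\]
This set is complete for the uniform norm, and $\Tc$ is a $\beta$-contraction. Hence $\Tc$ has a fixed point $V^\star$ in it.

For every admissible control,
\[
\E\sum_t\beta^t\hat f(\nu_t)=V^\star(\mu)+\E\sum_t\beta^t\big(\hat f(\nu_t)+\beta\Qc V^\star(\nu_t)-V^\star(\mu_t)\big)\le V^\star(\mu).
\]
The function $\hat f+\beta\Qc V^\star$ is continuous on $\Pc_\lambda(I\times\Xc\times A)$, and the graph of $\bA$ is compact. So there is a Borel maximizer $\pi(\mu)\in\bA(\mu)$ \cite[Proposition 7.33]{BS78}. Equality holds for $\nu_t=\pi(\mu_t)$, and therefore $V=V^\star$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:rate} and \ref{thm:policy}}

The main estimate compares the law of the empirical measure after one step with the law of its conditional mean.

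\begin{Proposition}\label{prop:weak}
Let $W$ be Lipschitz on $\Pc(I\times\Xc)$, with constant $\Lambda$. For all $\bx$ and $\ba$,
\[
\big|\E\,W(\mu_N[\bY])-\Qc W(\nu_N[\bx,\ba])\big|\le C\Lambda N^{-\theta}.
\]
\end{Proposition}

\begin{proof}
Choose $n$ so that $s=\ell_n$ satisfies $\frac12N^{-1/(1+2H)}<s\le N^{-1/(1+2H)}$. Then
\begin{equation}\label{eq:balance}
s^{-H}/N+\sqrt{s/N}\le CN^{-\theta}.
\end{equation}
The claim is trivial for bounded $N$, so we may assume $Ns\ge2$. Let $\mm=\hat F(\nu_N[\bx,\ba],\cdot)$, for which $\varpi=\lambda_N$.

\smallskip\noindent\emph{Step 1: reduction to Gaussian sampling noise on a grid.}
Given $B=b$, we have
\[
\mu_N[\bY]=\mm(b)+\frac1N\sum_i\delta_{i/N}\otimes\eta_i,\qquad\eta_i=\mathbf 1_{\{Y^i\}}-p_i,\qquad p_i=p(i/N,b(i/N)).
\]
The $\eta_i$ are independent, centered and $T$-valued. Their covariances $\Sigma_i(b)=\mathrm{diag}(p_i)-p_ip_i^\top$ are at least $\underline p(b)\,\mathrm{Id}$ on $T$, by \eqref{eq:pos}. By Lemma \ref{lem:lind}, we may replace them by independent Gaussian vectors $g_i$ with the same covariances. After averaging in $b$, the error is at most $C\Lambda(\log N)^2/N$, which is $O(\Lambda N^{-\theta})$.

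Let $\Gamma=\{s,2s,\dots,1\}$. For $v\in\Gamma$, move to the label $v$ all the $g_i$ with $i/N\in(v-s,v]$. At each point, this changes the cumulative function by $1/N$ times a sum of at most $2Ns$ of the $g_i$. The error is therefore at most $C\Lambda\sqrt{s/N}$.

The sampling noise has become $G^b=\sum_{v\in\Gamma}\delta_v\otimes G_v$. The $G_v$ are independent centered Gaussian vectors with covariances $\frac sN\bar\Sigma_v(b)$, where
\[
\bar\Sigma_v=\frac1{Ns}\sum_{i/N\in(v-s,v]}\Sigma_i=O_*(1),\qquad\bar\Sigma_v(b)\ge\tfrac12\,\underline p(b)\,\mathrm{Id}.
\]

\smallskip\noindent\emph{Step 2: interpolation.}
For $\mu\in\LL$ and $t\in[0,1]$, let $U_t^b(\mu)=\E\,W(\mu+\sqrt t\,G^b)$, with $b$ fixed. Let $\phi(t)=\E\,U_t^B(\mm(B))$. Since $\phi(0)=\Qc W(\nu_N[\bx,\ba])$, it remains to bound $|\phi(1)-\phi(0)|$.

Differentiating a Gaussian expectation with respect to the covariance gives, at fixed $\mu$,
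\begin{align}
\partial_tU^b_t&=\frac s{2N}\sum_{v\in\Gamma}\sum_kD^2U_t^b\big[\delta_v\otimes e_k,\ \delta_v\otimes\bar\Sigma_ve_k\big],\label{eq:heat}\\
\partial_hU^b_t&=\frac{ts}{2N}\sum_{v\in\Gamma}\sum_kD^2U_t^b\big[\delta_v\otimes e_k,\ \delta_v\otimes(\partial_h\bar\Sigma_v)e_k\big].\label{eq:heatb}
\end{align}
For $t>0$, Lemma \ref{lem:grid} applies to $U_t^b$ with $\tau=ts\,\underline p(b)/(2N)$. Define
\[
\Bc_t(\xi,\xi')=\E\,D^2U_t^B(\mm)[\xi,\xi'].
\]
We shall prove that, for $\xi=\delta_v\otimes e_k$ and $\xi'=\delta_v\otimes\bar\Sigma_ve_k$ with $v\in\Gamma$,
\begin{equation}\label{eq:goal}
|\Bc_t(\xi,\xi')|\le C\Lambda\big(s^{-H}+\sqrt{Ns/t}\,\big).
\end{equation}
Since $s|\Gamma|=1$, \eqref{eq:heat} then gives $|\phi'(t)|\le C\Lambda\big(s^{-H}/N+\sqrt{s/(Nt)}\big)$. Integrating and using \eqref{eq:balance} proves the proposition.

\smallskip\noindent\emph{Step 3: proof of \eqref{eq:goal}.}
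As $Ns\ge2$, Lemma \ref{lem:dec} applies to $\xi$ and $\xi'$ for all $j\le n$, with centre $v$, $\rho=1$ and $\kappa=1/2$. It gives $\xi=J\bh_j+r_j$ and $\xi'=J\bh'_j+r'_j$. Each of $\bh_j,\bh'_j$ is a sum of $d$ terms $Zh$, with $h=\chi_je_{k'}$ and $Z=O_*(1/\lambda_N(\chi_j))$.

Let $r=O_*(\ell_j)$ be a $T$-valued measure of total variation at most $Ce^{C\|b\|_\infty}$. Apply \eqref{eq:ibp} to $b\mapsto DU_t^b(\mm(b))[Z(b)r(b)]$:
\[
\Bc_t(ZJh,r)=\E\Big[DU_t^B(\mm)[Zr]\,Y_h-DU^B_t(\mm)[\partial_h(Zr)]\Big]-\E\Big[Z\,D(\partial_hU^B_t)(\mm)[r]\Big].
\]
Since $U^b_t$ is $\Lambda$-Lipschitz, the first expectation is bounded by $C\Lambda\,\ell_j^{-1-H}\ell_j$.

The second expectation comes from the dependence of the sampling covariance on $b$. Differentiate \eqref{eq:heatb} in the direction $r$, and apply Lemma \ref{lem:grid}(ii) after writing $r$ as an integral of point masses. The factor $ts/(2N)$ cancels against $\tau^{-1}$, up to $\underline p(b)^{-1}$. Thus
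\[
\big|D(\partial_hU_t^b)(\mm)[r]\big|\le C\Lambda(n+1)e^{C\|b\|_\infty}\ s\sum_{v'\in\Gamma}|\partial_h\bar\Sigma_{v'}|.
\]
Moreover $s\sum_{v'}|\partial_h\bar\Sigma_{v'}|\le\frac CN\sum_i|h(i/N)|=C\lambda_N(\chi_j)$, which cancels the size of $Z$. We conclude that
\begin{equation}\label{eq:scale}
|\Bc_t(J\bh_j,r)|+|\Bc_t(J\bh'_j,r)|\le C\Lambda\big(\ell_j^{-H}+n+1\big).
\end{equation}

Now use \eqref{eq:para} for $\Bc_t$, with $j_0=0$ and $j_1=n$, and write
\[
\Bc_t(r_n,r_n')=\Bc_t(\xi,r_n')-\Bc_t(J\bh_n,r_n').
\]
Every term except $\Bc_t(\xi,r_n')$ is covered by \eqref{eq:scale}. These terms sum to at most $C\Lambda(s^{-H}+(n+1)^2)\le C\Lambda s^{-H}$. Finally, Lemma \ref{lem:grid}(i) and $r_n'=O_*(s)$ give
\[
|\Bc_t(\xi,r_n')|\le C\Lambda\,s\sqrt{N/(ts)} .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rate} and \ref{thm:policy}]
Let $\widetilde V(\bx)=V(\mu_N^\lambda[\bx])$ and $Q=\hat f+\beta\Qc V$. By Theorem \ref{thm:lip} and Proposition \ref{prop:LY}(i), $Q$ is Lipschitz on $\Pc_\lambda(I\times\Xc\times A)$. Apply Propositions \ref{prop:LY}(ii) and \ref{prop:weak} to a Lipschitz extension of $V$. Passing between atomic measures and their lifted versions in $\hat f$ and $V$ costs $C/N$. Hence, for all $\bx$ and $\ba$,
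\begin{equation}\label{eq:onestep}
\big|\TT_N^{\ba}\widetilde V(\bx)-Q(\nu_N^\lambda[\bx,\ba])\big|\le CN^{-\theta}.
\end{equation}
Since $\nu_N^\lambda[\bx,\ba]\in\bA(\mu_N^\lambda[\bx])$, the Bellman equation gives $\TT_N^{\ba}\widetilde V\le\widetilde V+CN^{-\theta}$. By \eqref{eq:tel},
\begin{equation}\label{eq:upper}
V_N\le\widetilde V+CN^{-\theta}.
\end{equation}

Now let $\pi$ be an $\epsilon$-optimal feedback, $\nu=\pi(\mu_N^\lambda[\bx])$ and $\ba=\pi_N(\bx)$. After each round of the rounding rule, $\sum_aD(x,a)=0$ for every $x$. A counter is decreased only when it is positive, so all counters stay above $-1$. Hence they also stay below $|A|$. After round $i$,
\[
D(x,a)=N\big(S_\nu-S_{\nu_N^\lambda[\bx,\ba]}\big)(i/N,x,a).
\]
Both cumulative functions vary by at most $1/N$ on each $I_i$. So $\|\nu-\nu_N^\lambda[\bx,\ba]\|\le C/N$, and \eqref{eq:onestep} gives
\[
\TT_N^{\ba}\widetilde V(\bx)\ge Q(\nu)-CN^{-\theta}\ge\widetilde V(\bx)-\epsilon-CN^{-\theta}.
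\]
By \eqref{eq:tel}, the control $\balpha_t=\pi_N(\bX_t)$ satisfies $V_N^{\balpha}\ge\widetilde V-\epsilon/(1-\beta)-CN^{-\theta}$. With \eqref{eq:upper}, this proves Theorem \ref{thm:policy}. Taking $\epsilon=0$, as Theorem \ref{thm:lip} allows, proves Theorem \ref{thm:rate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

We build a reward whose value function detects oscillations that are too large to come from the common noise.

\smallskip\noindent\emph{Step 1: the reward.}
Fix $y_0\in\Xc$. For $\xi\in\LL$ and $j\ge2$, write $S=S_\xi(\cdot,y_0)$ and define
\[
\Nc_j(\xi)=\int_0^{1/2}\big|S(u+2\ell_j)-2S(u+\ell_j)+S(u)\big|\,\d u,\qquad W=\sup_{j\ge2}\big(\Nc_j-K\ell_j^{1+H}\big)_+ .
\]
The constant $K$ will be chosen in Step 2, independently of $N$. The function $W$ is convex and $4$-Lipschitz. On $\Pc_\lambda(I\times\Xc\times A)$, put
\[
f(\nu)=W(\mathrm{pr}_{12}\sharp\nu)-\beta\Qc W(\nu).
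\]
This is Lipschitz by Proposition \ref{prop:LY}(i), whose proof does not involve the reward. Extend it to a Lipschitz function on $\Pc(I\times\Xc\times A)$. For this reward $\Tc W=W$, so $V=W$.

Let $\bar\mu=\E[\mu_N^\lambda[\bY]\,|\,B]$, which is within $1/N$ of $\hat F(\nu_N[\bx,\ba],B)$. By Jensen's inequality,
\[
\Delta(\bx,\ba):=\E\big[W(\mu_N^\lambda[\bY])\,\big|\,B\big]-W(\bar\mu)\ge0 .
\]
The definition of $f$ and Proposition \ref{prop:LY}(ii) give, for all $\bx$ and $\ba$,
\[
\TT_N^{\ba}\widetilde V(\bx)-\widetilde V(\bx)\ge\beta\,\E\Delta(\bx,\ba)-CN^{-1}\log N .
\]
From now on $\bx=(x_0,\dots,x_0)$ and $\ba=(a_0,\dots,a_0)$ for some $a_0\in A$. Apply \eqref{eq:tel} to the constant control $\ba$, and discard the nonnegative terms $\Delta$ after time $0$:
\begin{equation}\label{eq:low}
V_N(\bx)-\widetilde V(\bx)\ge\beta\,\E\Delta(\bx,\ba)-CN^{-1}\log N .
\end{equation}

\smallskip\noindent\emph{Step 2: $W(\bar\mu)$ is small with probability at least $1/2$.}
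Let $\bar v=\lceil Nv\rceil/N$. The measure $\bar\mu(\cdot\times\{y_0\})$ has density $q(v)=P(\bar v,x_0,a_0,\nu_N[\bx,\ba],B(\bar v))(y_0)$. With $\ell=\ell_j$,
\[
\Nc_j(\bar\mu)\le\ell\int_0^{3/4}|q(v+\ell)-q(v)|\,\d v .
\]
If $\ell<1/N$, this is at most $1/N$. If $\ell\ge1/N$, it is at most $C\ell^{1+H}(1+\Theta_j^{1/2})$, where
\[
\Theta_j=\int_0^{3/4}|\Xi_v|^2\,\d v,\qquad\Xi_v=\ell^{-H}\big(B(\overline{v+\ell})-B(\bar v)\big).
\]
In that case both endpoints of the increment lie in $[v,v+2\ell]$. By Assumption \ref{ass:noise}(ii), the covariances between the coordinates of $\Xi_v$ and $\Xi_{v'}$ are bounded by $C\min(1,\ell/|v-v'|)^{2-2H}$. Hence $\E\Theta_j\le C$. Since the variables are Gaussian,
\[
\Var\Theta_j\le C\int_0^1\min(1,\ell/s)^{4-4H}\,\d s\le C\int_0^1(\ell/s)^{1-H}\,\d s\le C\ell_j^{1-H}.
\]
These standard deviations are summable in $j$, so $\E\sup_{j:\,\ell_j\ge1/N}\Theta_j\le C$ uniformly in $N$.

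We can therefore choose $K$, independent of $N$, so that the event
\[
\mathcal E=\big\{\|B\|_\infty\le K,\ \text{and }\Nc_j(\bar\mu)\le K\ell_j^{1+H}\text{ whenever }\ell_j\ge1/N\big\}
\]
has probability at least $1/2$. On $\mathcal E$ we have $W(\bar\mu)\le1/N$.

\smallskip\noindent\emph{Step 3: sampling is detected.}
Condition on $B$ in $\mathcal E$, and let $4/N\le\ell=\ell_j\le1/4$. For the measure $\mu_N^\lambda[\bY]$, the second difference in $\Nc_j$ equals $Z/N$, where
\[
Z=\sum_ic_i\mathbf 1_{\{Y^i=y_0\}},\qquad|c_i|\le1 .
\]
At most $2N\ell+2$ of the $c_i$ are nonzero, and at least $N\ell/2$ of them equal $\pm1$.

Let $Z_0$ be $Z$ minus its conditional mean. By \eqref{eq:pos} and independence, its conditional moments satisfy $\E Z_0^2\ge cN\ell$ and $\E Z_0^4\le C(N\ell)^2$. H\"older's inequality gives
\[
\E|Z|\ge\tfrac12\E|Z_0|\ge\tfrac12(\E Z_0^2)^{3/2}(\E Z_0^4)^{-1/2}\ge c\sqrt{N\ell}.
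\]
Therefore, on $\mathcal E$,
\[
\Delta(\bx,\ba)\ge c\sqrt{\ell/N}-K\ell^{1+H}-1/N .
\]
For large $N$, choose $j$ with $\ell N^{1/(1+2H)}\in(\eps/2,\eps]$. The right side is then at least $(c\sqrt{\eps/2}-K\eps^{1+H})N^{-\theta}-1/N$, and the bracket is positive for a small fixed $\eps$. Since $\Delta\ge0$ everywhere and $\theta<1$, the theorem follows from \eqref{eq:low}. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

Identify $T$ with $\R$. Let $m(\nu)=\int x\cos(2\pi u)\,\d\nu$ and, for a large $K$,
\[
P(u,x,a,\nu,z)(y)=\tfrac12\big(1+y\tanh(z+Km(\nu)\cos2\pi u)\big),\qquad f(\nu)=|m(\nu)| .
\]
These coefficients satisfy Assumption \ref{ass:coef}. In the mean field model, $m$ starts at $0$ and stays there. So $V(\mu_N^\lambda[\bx])=0$.

For $N\ge3$ agents, let $s_i=\cos(2\pi i/N)$ and $m_t=\frac1N\sum_is_iX_t^i$. Note that $\sum_is_i=0$ and $\sum_is_i^2=N/2$. Given the past and $Z_{t+1}=z$, the variable $m_{t+1}$ has variance at most $1/N$ and mean $\phi_z(m_t)$, where
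\[
\phi_z(m)=\frac1N\sum_is_i\tanh(z+Kms_i).
\]
The function $\phi_z$ is increasing and vanishes at $0$. Let $c_0=\frac12\cosh^{-2}(2)$. If $|z|\le1$, then $\phi_z'\ge c_0K$ on $[-1/K,1/K]$, and so $|\phi_z(m)|\ge c_0\min(K|m|,1)$.

Given $Z_1=z$ with $|z|\le1$, the variable $m_1$ is centered, with variance at least $c_0/N$ and fourth moment $O(N^{-2})$. The Paley--Zygmund inequality gives $\P(|m_1|\ge c_1N^{-1/2})\ge c_1$ for an absolute constant $c_1\in(0,1)$.

Assume $K\ge4/(c_0c_1)$ and $N\ge16/c_0^2$, and put $r=c_0K/2$. Suppose that $|m_t|\ge c_1N^{-1/2}$. By Chebyshev's inequality, with conditional probability at least $\frac34\P(|Z_1|\le1)>\frac12$ we have
\[
|m_{t+1}|\ge c_0\min(K|m_t|,1)-2N^{-1/2}\ge\min(r|m_t|,c_0/2)\ge c_1N^{-1/2}.
\]
Iterate this $n=\lceil\log N/(2\log r)\rceil$ times. Then $|m_{n+1}|\ge\min(c_1,c_0/2)$ with probability at least $c_12^{-n}$. Hence
\[
V_N(\bx)\ge c(\beta/2)^n\ge cN^{-\log(2/\beta)/(2\log r)} .
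\]
For $K$ large, $\log(2/\beta)/(2\log r)\le\delta$. \qed

\appendix
\section{Some technical results}\label{sec:app}

In this appendix $W$ is a smooth test function on $\LL$ with Lipschitz constant $\Lambda$.

\begin{Lemma}[Gaussian smoothing on a grid]\label{lem:grid}
Let $s\in(0,1]$ and $\Gamma=\{s,2s,\dots\}\cap I$. Let $G=\sum_{v\in\Gamma}\delta_v\otimes G_v$, where the $G_v$ are independent centered Gaussian vectors in $T$ with covariances at least $\tau\,\mathrm{Id}$, $\tau>0$. Let $U(\mu)=\E\,W(\mu+G)$. For $\mu,r\in\LL$, $v\in\Gamma$, $u\in I$ and unit vectors $w,w',w''\in T$:
\begin{itemize}
\item[(i)] $|D^2U(\mu)[\delta_v\otimes w,\,r]|\le\Lambda\tau^{-1/2}\|r\|$;
\item[(ii)] $|D^3U(\mu)[\delta_v\otimes w,\,\delta_v\otimes w',\,\delta_u\otimes w'']|\le C\Lambda\,s\,\tau^{-1}\log(2/s)$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $\xi=\sum_{v\in\Gamma}\delta_v\otimes\xi_v$ with $\xi_v\in T$, let $|\xi|_2^2=\sum_v|\xi_v|^2$. Let $\xi'$ be of the same form. Differentiating the Gaussian density once or twice gives
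\begin{equation}\label{eq:gauss}
|D^2U[\xi,r]|\le\Lambda\tau^{-1/2}|\xi|_2\|r\|,\qquad|D^3U[\xi,\xi',r]|\le2\Lambda\tau^{-1}|\xi|_2|\xi'|_2\|r\| .
\end{equation}
This proves (i). In (ii), we may replace $u$ by a point of $\Gamma$ at distance at most $s$. By \eqref{eq:gauss}, this costs $C\Lambda s\tau^{-1}$.

Let $n=\lfloor\log_2|\Gamma|\rfloor$. Given a grid point $v$ and $0\le j\le n$, let $\pi_j$ be the uniform law on $2^j$ consecutive grid points that include $v$. Put $\pi_{n+1}=0$. Then $\delta_v\otimes w=\sum_{j\le n}\xi_j$ with $\xi_j=(\pi_j-\pi_{j+1})\otimes w$, and
\[
|\xi_j|_2\le C2^{-j/2},\qquad\|\xi_j\|\le C2^js .
\]
For $j=n$, the second bound holds because $2^ns\ge1/4$.

Expand the three arguments of $D^3U$ in this way. In each term, apply \eqref{eq:gauss} with the argument of smallest index in the role of $r$. The total is at most
\[
C\Lambda\tau^{-1}\sum_{j=0}^n2^js\Big(\sum_{i\ge j}2^{-i/2}\Big)^2\le C\Lambda s\tau^{-1}(n+1).\qedhere
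\]
\end{proof}

The next lemma is a weak form of the strong approximation theorems of \cite{KMT75,Zai02}. We give a direct proof by Lindeberg's replacement method, because we need the explicit dependence on the smallest variance.

\begin{Lemma}[Gaussian replacement]\label{lem:lind}
Let $\eta_1,\dots,\eta_N$ be independent centered vectors in $T$ with $|\eta_i|\le2$ and covariances at least $\underline p\,\mathrm{Id}$, where $0<\underline p\le1$. Let $g_1,\dots,g_N$ be independent centered Gaussian vectors with the same covariances. For all $\mu\in\LL$,
\[
\Big|\E\,W\Big(\mu+\frac1N\sum_i\delta_{i/N}\otimes\eta_i\Big)-\E\,W\Big(\mu+\frac1N\sum_i\delta_{i/N}\otimes g_i\Big)\Big|\le\frac{C\Lambda(\log N)^2}{\underline p\,N}.
\]
\end{Lemma}

\begin{proof}
Take the two families independent of each other. Replace $\eta_i$ by $g_i$ one index at a time, in decreasing order of the largest power $2^q$ that divides $i$. Only one index has $q=\lfloor\log_2N\rfloor$, and replacing it costs at most $C\Lambda/N$.

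Consider an index $i$ with a smaller $q$, and let $s=2^{q+1}/N\le1$. The summands on the grid $\Gamma=\{s,2s,\dots\}\cap I$ are already Gaussian. Integrating them out turns $W$ into the function $U$ of Lemma \ref{lem:grid}, with $\tau=\underline p/N^2$. Condition on all the remaining summands except the $i$-th.

Move the $i$-th summand to a point $v\in\Gamma$ at distance at most $s$. This costs $C\Lambda s/N$. The vectors $\eta_i$ and $g_i$ have the same first two moments and bounded third moments. So Taylor's formula and Lemma \ref{lem:grid}(ii) bound the cost of the replacement by
\[
CN^{-3}\cdot\Lambda s\tau^{-1}\log(2/s)\le C\Lambda s\log N/(\underline p\,N).
\]
There are at most $2/s$ indices with a given $q$, and at most $\log_2N$ values of $q$ to consider. Summing gives the result.
\end{proof}

\end{document}
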